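# How Much the Encoder of a Slepian–Wolf Code Must Leak: Second-Order Region and Third-Order Term

Claude

*Autonomous unpublished manuscript*

**Summary.** Watanabe, Matsumoto and Uyematsu showed that, for a source with positive conditional varentropy, the output of a Slepian–Wolf encoder has divergence at least of order $\sqrt n$ from an ideal secret key. This divergence is the sum of the leakage to the eavesdropper and the non-uniformity of the key, and their bound does not say which term is large. We separate the two terms for i.i.d. sources on finite alphabets. For dependent sources with positive conditional varentropy, we determine the second-order region of key length, decoding error, leakage and non-uniformity for deterministic encoders. The earlier bound is a consequence. When the conditional information variance is positive, we determine the least leakage at a fixed error probability up to $O(1)$, with no constraint on rate or uniformity, for both deterministic and stochastic encoders. We also characterize the sources for which a stochastic encoder can have vanishing error and vanishing leakage.

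## 1. Introduction

In privacy amplification [2], Alice and Bob hold a random variable $X^n$ and Eve holds a correlated variable $Z^n$. The legitimate parties compress $X^n$ to a key $S_n$ with $M_n$ values, which should be nearly independent of $Z^n$. A natural choice of map is the encoder of a Slepian–Wolf code [3] for $X^n$ with side-information $Z^n$. If the code has optimal rate and vanishing error, then Eve learns only $o(n)$ nats about the key; this idea goes back to [4].

Watanabe, Matsumoto and Uyematsu [1], extending Hayashi [5], proved that this choice is not strongly secure. Let $D$ be the divergence of the actual distribution of $(S_n,Z^n)$ from the ideal one, and let $\sigma^2>0$ be the variance of $\log P_{X|Z}(X|Z)$. If $\log M_n=nH(X|Z)+b\sqrt n+o(\sqrt n)$, their main theorem gives

$$
\liminf_{n\to\infty}\frac{D}{\sqrt n}\ge\sigma\Psi(b/\sigma),\qquad \Psi(t)=tG(t)+g(t),\tag{1}
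$$

where $G$ and $g$ are the standard Gaussian distribution function and density. Hayashi and Tan [6] showed that universal hashing attains (1), so its constant cannot be raised.

However,

$$
D=I(S_n;Z^n)+\bigl[\log M_n-H(S_n)\bigr],
$$

and only the first term measures what Eve knows. For instance, (1) applies when $X$ is non-uniform and independent of $Z$, although Eve then learns nothing. Thus (1) leaves open how much a Slepian–Wolf encoder really leaks, and whether a non-uniform key or local randomness removes the leakage.

The answers depend on the conditional information variance

$$
V=\mathbb E\,\mathrm{Var}\bigl[\log P_{X|Z}(X|Z)\,\big|\,X\bigr].
$$

It is positive, for example, for every dependent source with full support. We prove the following for i.i.d. sources on finite alphabets.

1. For dependent sources with $\sigma>0$, Theorem 6 gives the whole second-order region of key length, error, leakage and non-uniformity for deterministic encoders. Its converse part needs only $\sigma>0$, and adding two of its inequalities gives (1).

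2. For $V>0$ and fixed error probability $\varepsilon\in(0,1)$, Theorem 8 shows that the least value of $I(S_n;Z^n)$ over codes of all rates is
$$
\sqrt{nV}\,\Psi\bigl(G^{-1}(1-\varepsilon)\bigr)+C\log n+O(1).
$$
The coefficient $C$ is given explicitly for every such source. It has five forms for deterministic encoders and two for stochastic encoders. For a fair bit seen through an erasure channel, local randomness lowers the optimum by $\frac{1-\varepsilon}{4}\log n+O(1)$.

3. Theorem 12 extends the variational distance result of [1] to non-uniform keys and stochastic encoders when $V>0$. Theorem 14 characterizes, among all finite sources, those for which a stochastic encoder can have vanishing error and leakage.

Later work on privacy amplification has refined the trade-off between key length and security for other divergences and for quantum side-information [6]–[9]. In these results the ideal key is uniform and is not required to determine $X^n$ together with $Z^n$. Chou et al. [10] make a compressed source nearly uniform with a seed shared with the decoder, whereas our stochastic encoders share nothing with the decoder.

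The closest earlier work besides [1] is that of He et al. [11] on variable-rate Slepian–Wolf codes; see also [12]. They found that $V$ governs the redundancy when the error vanishes at a suitable speed. Since $I(S_n;Z^n)\ge H(S_n)-nH(X|Z)$ for deterministic encoders, their converse also bounds the leakage in that regime. This argument gives nothing at a fixed error probability, because merging a set of inputs of small constant probability can lower $H(S_n)$ by order $n$. Logarithmic terms are known for the code size in source coding [13], [14], and their dependence on a singularity condition is known in channel coding [15]. To our knowledge, the leakage expansions and the coefficient $1/4$ found here are new.

Section 2 fixes the notation and states four lemmas, which are proved in the Appendix. Section 3 treats the divergence criterion, Section 4 treats the variational distance criterion, and Section 5 concludes.

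## 2. Preliminaries

### 2.1 Privacy Amplification by a Slepian–Wolf Encoder

The pairs $(X_i,Z_i)$ are i.i.d. with distribution $P_{XZ}$ on a finite set $\mathcal X\times\mathcal Z$. Both marginals are positive, but $P_{XZ}$ may have zeros. Logarithms are natural, $y^\pm=\max\{\pm y,0\}$, and $d(P,Q)=\frac12\sum|P-Q|$.

A code $\Phi_n=(\phi_n,\psi_n)$ has an encoder $\phi_n:\mathcal X^n\to\mathcal M_n$, where $|\mathcal M_n|=M_n$, and a decoder $\psi_n:\mathcal M_n\times\mathcal Z^n\to\mathcal X^n$. The key is $S_n=\phi_n(X^n)$, and the error probability is $\varepsilon(\Phi_n)=\Pr\{\psi_n(S_n,Z^n)\ne X^n\}$. Such a code is called *deterministic*. In a *stochastic* code, $S_n$ is drawn from a conditional distribution $P_{S_n|X^n}$, independently of $Z^n$ given $X^n$. Deterministic codes are a special case.

The leakage, the non-uniformity and the divergence are

$$
I(\phi_n)=I(S_n;Z^n),\qquad N(\phi_n)=\log M_n-H(S_n),\qquad D(\phi_n)=I(\phi_n)+N(\phi_n).
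$$

On the support of $P_{XZ}$, define

$$
\ell(x,z)=-\log P_{X|Z}(x|z),\qquad a(x)=\mathbb E[\ell(X,Z)\mid X=x],\qquad \beta=\ell-a .
$$

Thus $a$ is the part of $\ell$ that the encoder can predict. Put $H=H(X|Z)$, $U=\mathrm{Var}\,a$ and $V=\mathbb E\beta^2$. Since $a$ and $\beta$ are uncorrelated, $\sigma^2=U+V$. Note that $\sigma>0$ implies $H>0$.

For a function $f$ on the support, write $f_n=\sum_{i=1}^nf(X_i,Z_i)$. We call $f$ *$Z$-determined* if $f(X,Z)$ is almost surely a function of $Z$. We call $z^n$ *regular* if each letter $z$ occurs in it at least $nP_Z(z)/2$ times.

We use the identities $\Psi'=G$ and $(G/g)'=\Psi/g>0$, and the abbreviations

$$
v=\sqrt{nV},\qquad w=n^{1/4}.
$$

The letter $K$ denotes positive constants that may change from line to line. They depend only on $P_{XZ}$ and on the fixed error level, and never on $n$ or on the code.

### 2.2 Basic Lemmas

The first part of the next lemma is the usual information-spectrum converse [16] with a variable threshold. Choosing that threshold amounts to choosing an auxiliary output distribution, a freedom used for third-order converses in [17].

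**Lemma 1.** Consider a stochastic code and a distribution $Q$ on $\mathcal M_n$ that is positive on the support of $S_n$. Put

$$
\lambda=\log\frac{P_{S_n|X^n}(S_n|X^n)}{Q(S_n)},\qquad J=\lambda-\ell_n .
$$

For a function $h\ge0$ on $\mathcal M_n\times\mathcal Z^n$, put $\bar h=\sum_{s,z^n}Q(s)P_{Z^n}(z^n)h(s,z^n)$. Then $e^J\le P_{S_n|Z^n}(S_n|Z^n)/Q(S_n)$ and

$$
\varepsilon(\Phi_n)\ge\Pr\{e^J\le h(S_n,Z^n)\}-\bar h.\tag{2}
$$

If $Q=P_{S_n}$, then also

$$
I(\phi_n)\ge\mathbb E\max\{J,\log h(S_n,Z^n)\}-\bar h.\tag{3}
$$

The next lemma concerns random binning in which the number of bins depends on a class label, as in [11]. In it, $(X,Z)$ is an arbitrary pair of finite random variables.

**Lemma 2.** Let $j=j(X)$ be a class label. Give each class an integer $m_j\ge1$ and a weight $\pi_j>0$, where $\sum_j\pi_j\le1$. Let $\mathrm{rk}(x,z)$ be the number of $x'$ with $j(x')=j(x)$ and $P(x'|z)\ge P(x|z)$. For every event $\mathcal E$ determined by $(X,Z)$, there is a deterministic code with $\sum_jm_j$ outputs whose key $S$ and error probability $\varepsilon$ satisfy

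$$
I(S;Z)\le\mathbb E\max\Bigl\{\log\frac{m_jP(X|Z)}{\pi_j},\ \log\frac{P(j|Z)}{\pi_j}\Bigr\}+4,\tag{4}
$$

$$
H(S)\ge\mathbb E\min\{-\log P(X),\ \log m_j\}-4,\tag{5}
$$

$$
\varepsilon\le\Pr\{\mathcal E\}+4\,\mathbb E\bigl[\mathbf 1_{\mathcal E^c}\,\mathrm{rk}(X,Z)/m_j\bigr].\tag{6}
$$

**Lemma 3.** Suppose that $V>0$, and let $F_{x^n}$ be the distribution function of $\beta_n$ given $X^n=x^n$. Then $\mathbb E\sup_y|F_{X^n}(y)-G(y/v)|\le K/\sqrt n$. Moreover, uniformly over finitely valued random variables $\mu$ that are independent of $Z^n$ given $X^n$,

$$
\bigl|\Pr\{\beta_n\le\mu\}-\mathbb EG(\mu/v)\bigr|\le K/\sqrt n,\tag{7}
$$

$$
\bigl|\mathbb E(\mu-\beta_n)^+-v\,\mathbb E\Psi(\mu/v)\bigr|\le K,\tag{8}
$$

$$
\Pr\{|\beta_n-\mu|\le y\}\le Ky/\sqrt n\qquad(y\ge1).\tag{9}
$$

**Lemma 4.** Fix an $\mathbb R^k$-valued function $f$ on the support of $P_{XZ}$, where $k\in\{1,2\}$.

(i) If the covariance of $f(X,Z)$ is nonsingular, then $f_n$ lies in any given unit cube with probability $O(n^{-k/2})$, uniformly in the cube.

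(ii) If no nonzero linear combination of the components of $f$ is $Z$-determined, then the same bound holds conditionally on $Z^n=z^n$, uniformly over regular $z^n$.

## 3. Divergence Criterion

### 3.1 Statement of Results

**Definition 5.** A quadruple $(b,\varepsilon,\iota,\nu)$ of real numbers is *achievable* if there are deterministic codes with $\log M_n=nH+b\sqrt n+o(\sqrt n)$ and

$$
\limsup_{n\to\infty}\varepsilon(\Phi_n)\le\varepsilon,\qquad
\limsup_{n\to\infty}\frac{I(\phi_n)}{\sqrt n}\le\iota,\qquad
\limsup_{n\to\infty}\frac{N(\phi_n)}{\sqrt n}\le\nu .
$$

Let $A$ and $B$ be independent centered Gaussian variables with variances $U$ and $V$, where variance zero means the constant $0$. For $\tau\in(-\infty,\infty]$, put $T_\tau=\min\{\tau,b-A\}$.

**Theorem 6.** Suppose that $\sigma>0$. If $(b,\varepsilon,\iota,\nu)$ is achievable, then for some $\tau\in(-\infty,\infty]$,

$$
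\varepsilon\ge\Pr\{T_\tau<B\},\qquad \iota\ge\mathbb E(T_\tau-B)^+,\qquad \nu\ge b-\mathbb ET_\tau.\tag{10}
$$

If $X$ and $Z$ are not independent, then every quadruple satisfying (10) for some $\tau$ is achievable.

Adding the last two inequalities gives

$$
\iota+\nu\ge\mathbb E\bigl[(T_\tau-B)^++(b-A-T_\tau)\bigr]\ge\mathbb E(b-A-B)^+=\sigma\Psi(b/\sigma).
$$

The converse proof applies along any subsequence and allows $\varepsilon=1$, so this recovers (1).

The theorem also says how the divergence splits. Suppose that $V>0$ and that the error is the least possible for the given $b$, namely $1-G(b/\sigma)$. Then (10) forces $T_\tau=b-A$, so the leakage alone satisfies the bound (1). If $U>0$, a longer and less uniform key can leak less at the same error probability. The next theorem determines how much less.

Let $L_n(\varepsilon)$ be the infimum of $I(\phi_n)$ over deterministic codes with $\varepsilon(\Phi_n)\le\varepsilon$ and arbitrary $M_n$. Define $L_n^{\rm st}(\varepsilon)$ in the same way for stochastic codes.

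**Definition 7.** For a source with $V>0$, put

$$
\kappa=\begin{cases}0&\text{if $\ell$ is $Z$-determined},\\ 1/4&\text{if $\ell$ is not $Z$-determined but $\ell-ca$ is, for some real $c$},\\ 1/2&\text{otherwise.}\end{cases}
$$

Put $\chi=1$ if $a$ is $Z$-determined and not constant, and $\chi=0$ otherwise. Put $\kappa^{\rm st}=1/4$ if $\beta$ is $Z$-determined, and $\kappa^{\rm st}=1/2$ otherwise.

If $\kappa=1/4$, then $a$ is not $Z$-determined, and so $\chi=0$.

**Theorem 8.** Suppose that $V>0$. Fix $\varepsilon\in(0,1)$ and put $q=G^{-1}(1-\varepsilon)$. Then

$$
L_n(\varepsilon)=\sqrt{nV}\,\Psi(q)+\Bigl(\frac\chi4-(1-\varepsilon)\kappa\Bigr)\log n+O(1),\tag{11}
$$

$$
L_n^{\rm st}(\varepsilon)=\sqrt{nV}\,\Psi(q)-(1-\varepsilon)\kappa^{\rm st}\log n+O(1).\tag{12}
$$

Both values are attained, up to $O(1)$, by codes with $\frac1n\log M_n\to H$.

Since $\Psi(q)\to\infty$ as $\varepsilon\to0$, we obtain the following.

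**Corollary 9.** If $V>0$, then every sequence of stochastic codes with $\varepsilon(\Phi_n)\to0$ satisfies $I(\phi_n)/\sqrt n\to\infty$.

**Remark 10.** All five pairs $(\kappa,\chi)$ occur, as the table shows. Erasure and crossover probabilities lie in $(0,1/2)$. In the last two rows, $X$ and $Z$ both contain an additional fair bit, which selects one of two different values of the channel parameter.

| Source | $\kappa$ | $\chi$ | $\kappa^{\rm st}$ |
|---|---|---|---|
| Dependent, with full support | $1/2$ | $0$ | $1/2$ |
| Biased bit, erasure channel | $1/4$ | $0$ | $1/2$ |
| Fair bit, erasure channel | $0$ | $0$ | $1/4$ |
| Fair bit, binary symmetric channel with shared state | $1/2$ | $1$ | $1/2$ |
| Fair bit, erasure channel with shared state | $0$ | $1$ | $1/4$ |

For the first row, a $Z$-determined $\ell-ca$ would make $P_{XZ}$ a product distribution. For the second, $c$ is the reciprocal of the erasure probability.

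The assumption $V>0$ is necessary for leakage of order $\sqrt n$.

**Proposition 11.** If $V=0$, then for all $n$ and $\varepsilon\in(0,1)$,

$$
L_n(\varepsilon)\le|\mathcal X|\log(n+1)+\log(1/\varepsilon)+6,\qquad L_n^{\rm st}(\varepsilon)\le\log(1/\varepsilon)+7 .
$$

### 3.2 Proof of Theorem 6

Put $A_n=(a_n-nH)/\sqrt n$ and $B_n=\beta_n/\sqrt n$.

*Converse part.* Apply Lemma 1 with $Q=P_{S_n}$, so that $\lambda=-\log P_{S_n}(S_n)$. With $t_n=(\lambda-a_n)/\sqrt n$, we have $J=\sqrt n(t_n-B_n)$.

Pass to a subsequence along which $(t_n,A_n)$ converges in distribution to $(T,A)$ in $[-\infty,\infty]\times\mathbb R$. The pair $(t_n,A_n)$ is a function of $X^n$. By Lemma 3, or trivially when $V=0$, the triple $(t_n,A_n,B_n)$ therefore converges to $(T,A,B)$ with $B$ independent of $(T,A)$.

We have $\mathbb E(\log M_n-\lambda)^-\le\mathbb Ee^\lambda/M_n\le1$ and $\mathbb E(\log M_n-\lambda)=N(\phi_n)$. Also, $(\log M_n-\lambda)/\sqrt n$ converges in distribution to $b-A-T$. Fatou's lemma gives

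$$
T\le b-A\ \text{ almost surely},\qquad \nu\ge b-\mathbb ET.
$$

In particular, $T$ is integrable. Next use (2) with $h=1/n$ and (3) with $h=1$. The portmanteau theorem and Fatou's lemma give

$$
\varepsilon\ge\Pr\{T<B\},\qquad \iota\ge\mathbb EF(T),\quad\text{where }F(t)=\mathbb E(t-B)^+ .
$$

It remains to replace $T$ by some $T_\tau$. The function $\tau\mapsto\mathbb EF(T_\tau)$ is continuous and nondecreasing. It tends to $0$ as $\tau\to-\infty$, and its value at $\tau=\infty$ is at least $\mathbb EF(T)$.

Suppose that $V>0$. Then $\mathbb EF(T)>0$, so we can choose $\tau$ with $\mathbb EF(T_\tau)=\mathbb EF(T)$. It suffices to show that $\mathbb Ef(T_\tau)\ge\mathbb Ef(T)$ for $f(t)=t$ and for $f(t)=G(t/\sqrt V)$. For $\tau=\infty$ this follows from $T\le b-A$.

For finite $\tau$, note that $F'(t)=G(t/\sqrt V)$, so $f'/F'$ is decreasing for both choices of $f$. Hence the function

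$$
f(t)-\frac{f'(\tau)}{F'(\tau)}F(t)
$$

increases up to $\tau$ and decreases afterwards. Its maximum over $t\le b-A$ is attained at $T_\tau$. Taking expectations proves the claim.

Suppose that $V=0$. Choose $\tau\ge0$ with $\mathbb ET_\tau^+=\mathbb ET^+$. Whenever $T_\tau<0$, we have $T\le b-A=T_\tau$. Thus $T_\tau^-\le T^-$, which gives $\Pr\{T_\tau<0\}\le\Pr\{T<0\}$ and $\mathbb ET_\tau\ge\mathbb ET$.

*Direct part.* Now put $t_n=\min\{\tau,b-A_n\}$ and $y_n=a_n+\sqrt n\,t_n+w$. Apply Lemma 2 to $(X^n,Z^n)$, with $j$ the type of $X^n$ and

$$
\pi_j=(n+1)^{-|\mathcal X|},\qquad m_j=\lceil e^{y_n}\rceil,\qquad \mathcal E=\{t_n<B_n\}.
$$

Since $y_n\le nH+b\sqrt n+w$, we can add unused outputs so that $\log M_n=nH+b\sqrt n+o(\sqrt n)$.

As $\mathrm{rk}\le e^{\ell_n}$, (6) gives $\varepsilon(\Phi_n)\le\Pr\{t_n<B_n\}+4e^{-w}$. As $(\log m_j-\ell_n)^+\le(y_n-\ell_n)^++1$, (4) gives

$$
I(\phi_n)\le\sqrt n\,\mathbb E(t_n-B_n)^++o(\sqrt n).
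$$

Dependence means that $H<H(X)$. Hence $-\log P_{X^n}(X^n)<y_n$ has exponentially small probability, and (5) gives

$$
H(S_n)\ge nH+\sqrt n\,\mathbb Et_n-o(\sqrt n).
$$

The pair $(t_n,B_n)$ converges in distribution to $(T_\tau,B)$ and has bounded second moments, so both expectations converge. If $V>0$, the probability converges because $\Pr\{T_\tau=B\}=0$. If $V=0$, it equals $1$ for $\tau<0$ and $\Pr\{A_n>b\}$ for $\tau\ge0$, and it converges because $U>0$. $\square$

### 3.3 Proof of Theorem 8: Converse Part

We prove (11) and (12) together. For stochastic codes, read $(\kappa,\chi)$ as $(\kappa^{\rm st},0)$ in this subsection and the next. Put

$$
\gamma=\kappa\log n=4\kappa\log w,\qquad \eta=\chi\log w .
$$

The claimed value is then $v\Psi(q)-(1-\varepsilon)\gamma+\eta+O(1)$.

Take a code with $\varepsilon(\Phi_n)\le\varepsilon$, discard its unused outputs, and apply Lemma 1 with $Q=P_{S_n}$. Define

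$$
\zeta=\lambda-a_n-vq,\qquad t=q+\frac{\zeta-\eta+\gamma}{v},\qquad p=\log\Bigl(1+\frac{|\zeta|}{w}\Bigr).
$$

These are functions of $(X^n,S_n)$. Also put

$$
Y=J-\eta+\gamma=vt-\beta_n .
$$

We first bound the leakage and the error with a loss of order $\mathbb Ep$. We then show that a large $\mathbb Ep$ itself costs leakage.

Let $\rho(y)=(1+|y|)^{-2}$. Suppose that a random variable $\xi$ gives probability at most $\alpha$ to every unit interval. Summing over unit intervals gives, for all $y$,

$$
\mathbb E\rho(\xi-y)\le K\alpha,\qquad \mathbb E\rho\bigl((\xi-y)/w\bigr)\le K\alpha w.\tag{13}
$$

Likewise, $\mathbb E[\rho(\xi_1-y_1)\rho((\xi_2-y_2)/w)]\le K\alpha w$ if $(\xi_1,\xi_2)$ gives probability at most $\alpha$ to every unit square.

*Step 1: the leakage.* If $\chi=0$, use (3) with $h=1$.

If $\chi=1$, the code is deterministic, so $\lambda$ is a function of $S_n$, while $a_n$ is a function of $Z^n$. Hence $h=w\rho(\zeta/w)$ defines a function of $(s,z^n)$. Lemma 4(i) and (13) give $\bar h\le Kw^2/\sqrt n=K$, and $\log h=\eta-2p$.

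In both cases, $I(\phi_n)\ge\eta+\mathbb E(J-\eta)^+-2\mathbb Ep-K$. We have $J-\eta=vt-\gamma-\beta_n$, and convexity gives $v\Psi(t-\gamma/v)\ge v\Psi(t)-\gamma G(t)$. Therefore (8) yields

$$
I(\phi_n)\ge\eta+\mathbb E\bigl[v\Psi(t)-\gamma G(t)\bigr]-K(1+\mathbb Ep).\tag{14}
$$

*Step 2: the error.* Define $k$ by the following table. In the last row, $\ell-ca$ is $Z$-determined, and $c=1$ for stochastic codes.

| $(\kappa,\chi)$ | $k$ | Function in Lemma 4(i) | Bound on $\bar k$ |
|---|---|---|---|
| $(1/2,0)$ | $1$ | none | $1$ |
| $(1/2,1)$ | $\rho(\zeta/w)$ | $a$ | $Kw^{-1}$ |
| $(0,0)$ | $\rho(Y)$ | $\ell$ | $Kw^{-2}$ |
| $(0,1)$ | $\rho(Y)\rho(\zeta/w)$ | $(\ell,a)$ | $Kw^{-3}$ |
| $(1/4,0)$ | $\rho((Y-c\zeta)/w)$ | $\ell-ca$ | $Kw^{-1}$ |

In every row, $k$ defines a function of $(s,z^n)$. Indeed, the function in the third column is $Z$-determined, and $\lambda$ depends only on $s$ for deterministic codes. In the last row,

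$$
Y-c\zeta=(1-c)\lambda-(\ell_n-ca_n)+\text{constant},
$$

so $\lambda$ cancels for stochastic codes.

The functions in the third column have nonsingular covariance. This is because $\chi=1$ implies $U>0$, the variance of $\ell-ca$ is at least $V$ for every $c$, and the covariance of $(\ell,a)$ has determinant $UV$. The last column now follows from Lemma 4(i) and (13), or its two-dimensional form, applied for each fixed $s$. In every row it reads $\bar k\le Kw^{4\kappa-\chi-2}$.

Take $h=e^{\eta-\gamma}k$. Then $\bar h\le K/\sqrt n$, and $e^J\le h$ is equivalent to $Y\le\log k$. In every row,

$$
-\log k\le2\log(1+|Y|)+2p+K\le|Y|/2+K'(1+p)
$$

for a constant $K'$. Hence $Y<-2K'(1+p)$ implies $Y\le\log k$. By (2), (7) and the bound $g\le1$,

$$
G(q)=1-\varepsilon\le\Pr\{\beta_n\le vt+2K'(1+p)\}+\frac K{\sqrt n}\le\mathbb EG(t)+\frac{K(1+\mathbb Ep)}{v}.\tag{15}
$$

*Step 3: absorbing the loss.* Put $\theta=G(q)/g(q)$ and

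$$
\Gamma(y)=\Psi(y)-\Psi(q)-\theta\bigl(G(y)-G(q)\bigr).
$$

The derivative $\Gamma'=g\,(G/g-\theta)$ is negative below $q$ and positive above $q$. Also $\Gamma(q)=0$ and $\Gamma''(q)=\Psi(q)>0$. Hence there is $c_0>0$, depending only on $q$, such that

$$
\Gamma(t)\ge c_0\delta^2,\qquad\text{where }\delta=\min\{|t-q|,1\}.\tag{16}
$$

If $|t-q|\le1$, then $p\le|\zeta|/w\le(v\delta+\log n)/w\le K(1+w\delta)$.

If $|t-q|>1$, we use $\lambda\le-\log P_{X^n}(X^n)\le Kn$. This gives $|\zeta|\le Kn+\lambda^-$, and so $p\le\log(1+Kn)+\lambda^-\le Kw\delta+\lambda^-$.

Since $\mathbb E\lambda^-\le\mathbb Ee^{-\lambda}\le1$, the two cases give

$$
\mathbb Ep\le K(1+w\,\mathbb E\delta).\tag{17}
$$

Finally, $\gamma|G(t)-G(q)|\le\gamma\delta\le Kw\delta$. Substituting (15), (16) and (17) into (14), and using $v=\sqrt V\,w^2$, we obtain

$$
I(\phi_n)\ge v\Psi(q)-(1-\varepsilon)\gamma+\eta+\mathbb E\bigl[c_0\sqrt V\,(w\delta)^2-Kw\delta\bigr]-K .
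$$

The expression in brackets is a quadratic in $w\delta$ with a positive leading coefficient. It is therefore bounded below by a constant. $\square$

### 3.4 Proof of Theorem 8: Direct Part

Let $K_0>0$ be a constant chosen at the end. The constants $K$ below do not depend on $K_0$, provided that $n$ is large enough in terms of $K_0$.

Put $\Lambda=nH+n^{2/3}$. Let $\mathcal E_0$ be the event that $Z^n$ is not regular or $|a_n-nH|>n^{3/5}$. Hoeffding's inequality gives $\Pr\{\mathcal E_0\}=O(n^{-2})$.

We give two constructions. Each comes with variables $\mu$ and $r\ge0$, jointly independent of $Z^n$ given $X^n$, such that

$$
\mathbb E\mu=vq+K_0,\qquad |\mu-\mathbb E\mu|\le w,\qquad \mathbb Er\le K.\tag{18}
$$

In each, the maximum in (4) is at most $Kn$ everywhere, and outside $\mathcal E_0$ we will have

$$
\text{maximum in (4)}\le\eta+(\mu-\gamma-\beta_n)^++r+K,\qquad \frac{\mathrm{rk}}{m_j}\le Ke^{\beta_n-\mu+r}.\tag{19}
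$$

Both use the following observation in the setting of Lemma 2. Fix $(x,z)$. Suppose that, for every unit interval, the conditional probability given $Z=z$ that $j(X)=j(x)$ and $-\log P(X|z)$ lies in that interval is at most $\alpha$. Counting the points interval by interval gives

$$
\mathrm{rk}(x,z)\le\sum_{i\ge0}\frac{\alpha e^{-i}}{P(x|z)}\le\frac{2\alpha}{P(x|z)}.\tag{20}
$$

*Deterministic codes.* Let $u=1$ if $U>0$ and $u=0$ otherwise. Put

$$
j=\Bigl\lfloor\frac{a_n-nH}{w}\Bigr\rfloor,\qquad \pi_j=\frac{\rho(j/w)}{3w^u},\qquad r=-\log\rho(j/w).
$$

The weights sum to at most one, because $\sum_{j\in\mathbb Z}\rho(j/w)\le1+2w$, and only $j=0$ occurs when $U=0$. Also $\mathbb Er\le2\mathbb E|j|/w\le K$.

Let $\xi=nH+jw-a_n\in(-w,0]$ and $\mu=vq+K_0+\xi-\mathbb E\xi$. Then (18) holds, and $\lambda_j=a_n+\mu+\eta-\gamma$ depends only on $j$. Take

$$
m_j=\bigl\lceil\pi_j\exp\min\{\lambda_j,\Lambda\}\bigr\rceil .
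$$

Outside $\mathcal E_0$ and for large $n$, we have $\lambda_j\le\Lambda$ and $\pi_je^{\lambda_j}\ge1$. Hence $\lambda_j\le\log(m_j/\pi_j)\le\lambda_j+1$ there.

For regular $z^n$, every class $i$ and every real $y$, we claim that

$$
\Pr\{j=i\mid z^n\}\le Kw^{\chi-u},\qquad \Pr\{j=i,\ y\le\ell_n\le y+1\mid z^n\}\le Kw^{\chi-u-4\kappa}.\tag{21}
$$

If $a$ is $Z$-determined, then $\chi=u$ and the first bound is trivial. Otherwise $\chi-u=-1$, and Lemma 4(ii) gives the bound $Kw/\sqrt n=K/w$. The second bound has three cases.

- If $\kappa=0$, it follows from the first.
- If $\kappa=1/4$, or if $\kappa=1/2$ and $a$ is $Z$-determined, the claimed bound is $Kw^{-2}$. It follows from Lemma 4(ii) applied to $\ell$.
- If $\kappa=1/2$ and $a$ is not $Z$-determined, Lemma 4(ii) applies to $(\ell,a)$ and gives $Kw/n=Kw^{-3}$, as claimed.

Outside $\mathcal E_0$, the first entry of the maximum in (4) is at most $\lambda_j-\ell_n+1=\mu-\beta_n+\eta-\gamma+1$. By (21), the second entry is at most $\eta+r+K$. By (20) and (21),

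$$
\frac{\mathrm{rk}}{m_j}\le Ke^{\ell_n-\lambda_j+r+\eta-\gamma}=Ke^{\beta_n-\mu+r}.
$$

This proves (19).

*Stochastic codes.* We pad the source with local randomness, as in homophonic coding [18], and we dither the length of the padding.

Let $\Theta$ be uniform on the $W=2\lfloor w\rfloor+1$ integers in $[-w,w]$ and independent of the source. Given $(X^n,\Theta)$, let $R$ be uniform on $\lceil e^{\Lambda-a_n+\Theta}\rceil$ values, independently of $Z^n$. We apply Lemma 2 to $\tilde X=(X^n,\Theta,R)$ and $Z^n$. A deterministic code for $\tilde X$ is a stochastic code for $X^n$ with no larger error.

Let $j=1$ if $|a_n-nH|\le n^{3/5}$ and $j=0$ otherwise. Take

$$
\pi_0=\pi_1=\tfrac12,\qquad m_0=1,\qquad m_1=\bigl\lceil We^{\Lambda+vq+K_0-\gamma}\bigr\rceil.
$$

Put $\mu=vq+K_0-\Theta$ and $r=0$, so that (18) holds. In class $1$ and for large $n$,

$$
0\le-\log P(\tilde X|Z^n)-(\log W+\Lambda+\Theta+\beta_n)\le1 .
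$$

Hence $\log(m_1P(\tilde X|Z^n))$ differs from $\mu-\gamma-\beta_n$ by at most $1$.

Given a regular $z^n$, the sum $\Theta+\beta_n$ lies in an interval of length $2$ with probability at most $K/w$, because of $\Theta$. If $\beta$ is not $Z$-determined, Lemma 4(ii) improves this to $K/\sqrt n$. So (20) holds in class $1$ with $\alpha=Ke^{-\gamma}$. Since $\eta=0$, this proves (19).

*Evaluation.* Take $\mathcal E=\mathcal E_0\cup\{\beta_n>\mu-r\}$. By (9),

$$
\mathbb E\bigl[\mathbf 1_{\mathcal E^c}e^{\beta_n-\mu+r}\bigr]\le\sum_{i\ge0}e^{-i}\Pr\{i\le\mu-r-\beta_n\le i+1\}\le\frac K{\sqrt n}.
$$

Thus (6), (7) and (19) give

$$
\varepsilon(\Phi_n)\le1-\mathbb EG\Bigl(\frac{\mu-r}{v}\Bigr)+\frac K{\sqrt n}\le1-G\Bigl(q+\frac{K_0}v\Bigr)+\frac K{\sqrt n}.
$$

The second inequality uses $\mathbb Er\le K$ and a Taylor expansion about $\mathbb E\mu/v$. The linear term has mean zero, and the remainder is at most $w^2/v^2\le K/\sqrt n$. Choose $K_0$ with $K_0\,g(q)>K\sqrt V$. Then $\varepsilon(\Phi_n)\le\varepsilon$ for large $n$.

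By (4), (8) and (19),

$$
I(\phi_n)\le\eta+v\,\mathbb E\Psi\Bigl(\frac{\mu-\gamma}{v}\Bigr)+K\le\eta+v\Psi(q)+(K_0-\gamma)G(q)+\frac{(w+\gamma+K_0)^2}{v}+K,
$$

where we used $\Psi''\le1$. The fraction is $O(1)$ and $G(q)=1-\varepsilon$, so this is the required bound.

Both constructions have at most $e^{nH+o(n)}$ outputs. Adding unused outputs if necessary gives $\frac1n\log M_n\to H$. $\square$

### 3.5 Proof of Proposition 11

Here $\ell_n=a_n$. We use Lemma 2 with $\mathcal E$ empty and the bound $\mathrm{rk}(x,z)\le1/P(x|z)$.

For deterministic codes, let $j$ be the type of $X^n$, and take $\pi_j=(n+1)^{-|\mathcal X|}$ and $m_j=\lceil4e^{a_n}/\varepsilon\rceil$. The error is at most $\varepsilon$, and the leakage is at most $|\mathcal X|\log(n+1)+\log(5/\varepsilon)+4$.

For stochastic codes, let $\Lambda=n\max_xa(x)$ and pad $X^n$ with a uniform variable on $\lceil e^{\Lambda-a_n}\rceil$ values. The padded source has conditional probabilities between $e^{-\Lambda}/2$ and $e^{-\Lambda}$. A single class with $\lceil8e^\Lambda/\varepsilon\rceil$ bins gives error at most $\varepsilon$ and leakage at most $\log(9/\varepsilon)+4$. $\square$

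## 4. Variational Distance Criterion

### 4.1 Statement of Results

In [1], the ideal key is uniform. We allow it to have any distribution, and define

$$
\Delta^*(\phi_n)=\min_Q\,d(P_{S_nZ^n},Q\times P_{Z^n}).
$$

This is at most the distance used in [1], so lower bounds on it are stronger.

**Theorem 12.** If $V>0$, then every stochastic code of length $n\ge2$ satisfies

$$
\varepsilon(\Phi_n)+\Delta^*(\phi_n)\ge1-\frac{K\log n}{\sqrt n}.
$$

When $V=0$, the possibility of strong secrecy depends on a combinatorial condition.

**Definition 13.** A set $\mathcal C\subset\mathcal X$ is an *exact cover* if, for each $z$, exactly one $x\in\mathcal C$ has $P_{XZ}(x,z)>0$. The source is *decomposable* if there is a random exact cover $\mathcal C$ such that

$$
\Pr\{x\in\mathcal C\}=P_{X|Z}(x|z)\quad\text{whenever }P_{XZ}(x,z)>0 .
$$

A decomposable source has $V=0$, since the left side does not depend on $z$.

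**Theorem 14.** If the source is decomposable, then for every $n$ there is a stochastic code with $\varepsilon(\Phi_n)=I(\phi_n)=0$. Otherwise, there is $c_1>0$ such that every stochastic code of every length satisfies $\varepsilon(\Phi_n)+\Delta^*(\phi_n)\ge c_1$.

Pinsker's inequality gives $I(\phi_n)\ge2\Delta^*(\phi_n)^2$. Together with Theorem 8 and Proposition 11, this classifies all finite sources.

**Corollary 15.** Fix a source and a sufficiently small $\varepsilon>0$. Then $L_n^{\rm st}(\varepsilon)$ is zero if the source is decomposable, is $\Theta(1)$ if $V=0$ and the source is not decomposable, and is $\Theta(\sqrt n)$ if $V>0$.

**Remark 16.** Let $X$ be uniform modulo $3$, and let $Z$ equal $X$ or $X+1$ with equal probability. Then $\sigma=0$, so the impossibility results of [1] do not apply. There is no exact cover, so Theorem 14 still rules out vanishing error together with vanishing leakage.

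### 4.2 Proof of Theorem 12

By continuity, it suffices to consider positive $Q$. Define $J$ as in Lemma 1. With $h=1/n$, (2) gives

$$
\varepsilon(\Phi_n)\ge\Pr\{J\le-\log n\}-1/n.
$$

The set $\{(s,z^n):P_{S_n|Z^n}(s|z^n)\ge nQ(s)\}$ has probability at most $1/n$ under $Q\times P_{Z^n}$. By Lemma 1, it contains $(S_n,Z^n)$ whenever $J\ge\log n$. Hence

$$
d(P_{S_nZ^n},Q\times P_{Z^n})\ge\Pr\{J\ge\log n\}-1/n.
$$

Since $J=(\lambda-a_n)-\beta_n$, (9) gives $\Pr\{|J|<\log n\}\le K\log n/\sqrt n$. Adding the two displayed bounds proves the theorem. $\square$

### 4.3 Proof of Theorem 14

Suppose that the source is decomposable. On input $x$, let the encoder output $\mathcal C$, drawn conditionally on $x\in\mathcal C$. The decoder returns the unique element of $\mathcal C$ that is compatible with $z$, so it never errs.

Fix an exact cover $C$ and a letter $z$, and let $x$ be the element of $C$ compatible with $z$. Given $Z=z$, the output equals $C$ with probability

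$$
P_{X|Z}(x|z)\,\frac{\Pr\{\mathcal C=C\}}{\Pr\{x\in\mathcal C\}}=\Pr\{\mathcal C=C\}.
$$

The output is therefore independent of $Z$. Encoding each letter separately proves the first assertion.

For the second assertion we work with posterior distributions, as is usual in the study of perfect privacy [19]. Suppose that a sequence of stochastic codes, of any lengths, has $\varepsilon(\Phi_n)+\Delta^*(\phi_n)\to0$. For each code put

$$
S'=(S_n,Z_2,\ldots,Z_n),\qquad \omega=P_{X_1|S'}(\cdot\,|S').
$$

Then $S'-X_1-Z_1$ is a Markov chain and $\mathbb E\omega=P_X$. The decoder estimates $X_1$ from $(S',Z_1)$, so

$$
\mathbb E\sum_z\max_x\omega(x)P_{Z|X}(z|x)\ge1-\varepsilon(\Phi_n).\tag{22}
$$

Under any $Q\times P_{Z^n}$, the variables $S'$ and $Z_1$ are independent. The triangle inequality therefore gives

$$
\mathbb E\,d\Bigl(\sum_x\omega(x)P_{Z|X}(\cdot\,|x),\,P_Z\Bigr)=d(P_{S'Z_1},P_{S'}\times P_Z)\le2\Delta^*(\phi_n).\tag{23}
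$$

The probability simplex on $\mathcal X$ is compact, so $\omega$ converges in distribution along a subsequence. Call the limit $\omega^*$; its mean is $P_X$. The integrands in (22) and (23) are continuous in $\omega$.

By (22), almost surely each $z$ has at most one $x$ with $\omega^*(x)P_{Z|X}(z|x)>0$. By (23), almost surely $\sum_x\omega^*(x)P_{Z|X}(z|x)=P_Z(z)$ for all $z$. Hence the support $\mathcal C$ of $\omega^*$ is an exact cover, and

$$
\omega^*(x)P_{Z|X}(z|x)=P_Z(z)\,\mathbf 1\{x\in\mathcal C\}\quad\text{whenever }P_{XZ}(x,z)>0 .
$$

Taking expectations gives $\Pr\{x\in\mathcal C\}=P_{X|Z}(x|z)$. Thus the source is decomposable. $\square$

## 5. Conclusion

We have split the divergence bounded in [1] into leakage and non-uniformity, and found their joint second-order region with the key length and the error for dependent sources with $\sigma>0$. When $V>0$, neither a larger rate, nor a non-uniform key, nor local randomness prevents leakage of order $\sqrt n$, and the least leakage at a fixed error probability is determined up to a bounded term.

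Two questions remain open. We have not identified the bounded term in Theorem 8. For decomposable sources, we have not characterized when a deterministic encoder can have vanishing error and leakage.

## Appendix A: Proof of Lemma 1

At a point $(x^n,s,z^n)$ of positive probability,

$$
e^J=\frac{P_{X^nS_nZ^n}(x^n,s,z^n)}{Q(s)P_{Z^n}(z^n)}\le\frac{P_{S_n|Z^n}(s|z^n)}{Q(s)} .
$$

For each $(s,z^n)$, at most one $x^n$ is decoded correctly. If $e^J\le h$ at that point, its probability is at most $Q(s)P_{Z^n}(z^n)h(s,z^n)$. Summing over $(s,z^n)$ gives (2).

For (3), let $i=\log[P_{S_n|Z^n}(S_n|Z^n)/P_{S_n}(S_n)]$. Since $J\le i$,

$$
\max\{J,\log h\}\le i+(\log h-i)^+\le i+he^{-i}.
$$

Now use $\mathbb Ei=I(\phi_n)$ and $\mathbb E[he^{-i}]\le\bar h$. $\square$

## Appendix B: Proof of Lemma 2

Assign each $x$ independently and uniformly to one of the $m_{j(x)}$ bins of its class. Let $S$ consist of the class and the bin. Decode to a most likely element of the bin given $z$. Write

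$$
P(S|Z)=P(X|Z)+R_1\frac{P(j|Z)}{m_j},\qquad P(S)=P(X)+\frac{R_2}{m_j}.
$$

For each fixed $(x,z)$, the quantities $R_1$ and $R_2$ are nonnegative and have mean at most $1$ over the binning.

The numbers $\pi_j/m_j$, one for each output, sum to at most one. Hence $I(S;Z)\le\mathbb E\log[m_jP(S|Z)/\pi_j]$. Now use the inequality $\log(y+Ry')\le\log\max\{y,y'\}+R$. For every binning, it gives (4) and (5) with the constant $4$ replaced by $\mathbb ER_1$ and $\mathbb ER_2$, respectively.

Let $R_3$ be the probability of a decoding error outside $\mathcal E$. By the union bound, its mean over the binning is at most $\mathbb E[\mathbf 1_{\mathcal E^c}\mathrm{rk}/m_j]$.

By Markov's inequality, each of $\mathbb ER_1$, $\mathbb ER_2$ and $R_3$ exceeds four times the bound on its mean with probability at most $1/4$. Some binning therefore satisfies all three bounds. $\square$

## Appendix C: Proofs of Lemmas 3 and 4

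We use two forms of the central limit theorem. Let $\xi_i$ be independent centered variables with total variance $s^2>0$, and let $F$ be the distribution function of their sum. For an absolute constant $C_0$,

$$
\sup_y|F(y)-G(y/s)|\le\frac{C_0}{s^3}\sum_i\mathbb E|\xi_i|^3,\qquad \int|F(y)-G(y/s)|\,dy\le\frac{C_0}{s^2}\sum_i\mathbb E|\xi_i|^3 .
$$

The first is the Berry–Esseen theorem [20, Ch. XVI], and the second is the mean central limit theorem [21].

*Proof of Lemma 3.* Given $X^n$, the sum $\beta_n$ has independent, centered and uniformly bounded terms. Let $s^2$ be its conditional variance. The two bounds above are then at most $K/s$ and $K$.

The variable $s^2$ is a sum of $n$ bounded i.i.d. terms and has mean $v^2$. Hence $\mathbb E|s-v|\le\mathbb E|s^2-v^2|/v\le K$.

If $s\ge v/2$, then $\sup_y|G(y/s)-G(y/v)|\le K|s-v|/v$. If $s<v/2$, then $1\le2|s-v|/v$. In all cases $\int|G(y/s)-G(y/v)|\,dy\le|s-v|$, where $G(\cdot/0)$ denotes the unit step. Therefore

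$$
\sup_y|F_{X^n}(y)-G(y/v)|\le\frac{K(1+|s-v|)}{v},\qquad \int|F_{X^n}(y)-G(y/v)|\,dy\le K+|s-v| .
$$

Take expectations. The first bound gives the first assertion of the lemma, (7) and (9). The second gives (8), because $\mathbb E[(\mu-\beta_n)^+\mid X^n,\mu]=\int_{-\infty}^\mu F_{X^n}(y)\,dy$. $\square$

*Proof of Lemma 4.* Esseen [22] proved that a sum of $m$ i.i.d. vectors in $\mathbb R^k$, whose distribution is not concentrated on a hyperplane, lies in any unit cube with probability $O(m^{-k/2})$. This gives (i).

For (ii), a regular $z^n$ contains $\lfloor n\min_zP_Z(z)/2\rfloor$ disjoint groups of positions, each containing every letter once. Given $z^n$, the sums of $f$ over these groups are i.i.d. with covariance $\sum_z\mathrm{Cov}[f\mid Z=z]$. This matrix is nonsingular by assumption. Apply Esseen's bound after conditioning on the remaining positions. $\square$
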